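# Horizon-Free Bounds on the Kuhn-Tucker Residual of Stochastic Approximation Methods for Protection Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic approximation method of Erdelyi and Topaloglu for choosing protection levels when jobs of several priorities compete for daily capacity. The method works with a smooth problem, in which jobs are divisible and capacities are perturbed by uniform random amounts of size at most $\varepsilon$. Its original guarantee is asymptotic, and the constants in its analysis grow exponentially with the planning horizon. We show that, with a suitable step size, a randomly chosen iterate has mean squared Kuhn-Tucker residual at most $\delta^2$ for the expected daily cost after $O(\delta^{-4})$ iterations. The implied constant is polynomial in $1/\varepsilon$ and the other problem parameters, and it does not depend on the planning horizon. The job arrivals may have any joint distribution. For stationary arrivals, we extend the result to the long run average cost. For Poisson arrivals with bounded rates, we obtain a similar bound for a variant that uses randomized integer protection levels and needs neither smoothing nor rounding. Our guarantees concern first order optimality, not global optimality.

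---

A facility that books jobs in advance, such as a diagnostic clinic, has to decide how much of each future day to give to the jobs at hand and how much to hold back for urgent jobs that have not yet arrived. Protection levels are a simple way to make this decision, and they can be tuned by simulation. However, a small change in one decision can displace a job, which displaces another job on a later day, and so on. Since such a chain can span the whole planning horizon, one may expect tuning to become harder as the horizon grows.

Erdelyi and Topaloglu (2008) tune protection levels by projected stochastic gradient descent. Following van Ryzin and Vulcano (2008), they smooth the problem by treating jobs as divisible and adding small random perturbations to the capacities. Their main result, Proposition 1, states that the iterates converge in probability to the set of Kuhn-Tucker points, provided that this set is connected. It gives no rate, and the derivative bounds and Lipschitz constants behind it are exponential in the number of days $T$.

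In this paper, we prove a finite time guarantee for the same algorithm that does not deteriorate as $T$ grows. We first observe that a marginal unit of capacity never splits, but travels through the system as a single token. We then show that the perturbations, which were introduced only to obtain differentiability, force every token to disappear. Roughly speaking, if a token survives for $m$ days, then the final capacity responds one for one to $m$ independent perturbations. Their sum fluctuates on the scale $\varepsilon\sqrt m$, whereas the capacity is bounded. The argument needs no stability, independence or moment assumption on the arrivals.

The strongest earlier guarantees that we know for this algorithm come from the general theory of stochastic optimization. Davis and Drusvyatskiy (2019) prove an $O(\delta^{-4})$ iteration bound for projected stochastic gradient descent. Li and Milzarek (2022) prove that its residual vanishes with probability one (w.p.1), with no connectedness assumption. We do not claim either fact as new. The iteration bound depends on a variance and a Lipschitz constant, so the estimates of Erdelyi and Topaloglu (2008) make it exponential in $T$. Our contribution is to bound both quantities independently of $T$.

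Related results exist for other operations models. Kunnumkal and Topaloglu (2009) prove convergence to optimal protection levels on a single flight leg with discrete demands. Chen, Hu and Zhao (2024) obtain global guarantees, polynomial in the horizon, for several policy gradient problems. Both papers work with policy classes that contain an optimal policy, which need not be the case here. Xie, Ma and Xin (2024) give horizon-free bounds for base-stock policies, but these concern statistical error and not iteration counts. Glasserman and Tayur (1995) study long run derivative estimates for inventory systems under stability conditions.

Our proofs draw on several known ideas. Following a perturbation along a sample path is the basic device of perturbation analysis; see Ho and Cao (1991). The link between monotonicity and $\ell_1$ nonexpansiveness is due to Crandall and Tartar (1980). Playing a bounded effect against the fluctuations of a sum is in the spirit of Aizenman and Wehr (1990) and of the bound on the total influence of a monotone function; see O'Donnell (2014). We carry out this comparison with the identities of Stein (1986) and Chen (1975).

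Our contributions are the following. 1) For the smooth problem with arbitrary arrivals, we give an iteration bound that is polynomial in the problem parameters and independent of $T$. 2) For stationary arrivals, we bound the total simulation effort independently of $T$ and cover the long run average cost. 3) We show that our bound on the derivatives has the right dependence on $T$ and on the ratio of capacity to perturbation size. 4) For Poisson arrivals with bounded rates, we give a horizon-free iteration bound for the exact cost of randomized integer protection levels.

Section 1 sets up the smooth problem and Section 2 expresses its derivatives through tokens. Section 3 contains the main result. Section 4 treats the long run average cost, Section 5 gives the lower bound and Section 6 deals with indivisible jobs. Section 7 concludes. The supporting estimates are proved in the appendices.

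## 1 CAPACITY ALLOCATION PROBLEM AND THE SMOOTH COST FUNCTION

We use the model of Erdelyi and Topaloglu (2008). There are $T$ days, $N$ priority levels and $S$ days in the booking horizon. The daily capacity is $c>0$. On day $t$, $d_{it}\ge0$ jobs of priority $i$ arrive, and we write $d_t=(d_{1t},\dots,d_{Nt})$. Unless we say otherwise, the joint distribution of $d=(d_1,\dots,d_T)$ is arbitrary.

Scheduling a priority $i$ job on the $s$th day of the booking horizon costs $h_{is}$, net of the rejection penalty that is avoided. The only property of the costs that we use is that, for some $H>0$,
$$-H\le h_{i1}\le\dots\le h_{iS}\le0\quad\text{for all } i. \tag{1}$$
At the start of day $t$, the remaining capacity on calendar day $t+s-1$ is $x_{st}$. The initial state $x_1\in[0,c]^S$ is given. The protection levels $\lambda$ lie in $\Lambda=[0,c]^{N\times S}$. The perturbations $\alpha_{ist}$ are uniform on $[0,\varepsilon]$ and independent of each other and of $d$.

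We view a day as a table with $N$ rows and $S$ columns. We set $y=x_t$ and process the rows in order. In row $i$, we set $D=d_{it}$ and visit the cells $(i,s,t)$ for $s=1,\dots,S$. At each cell, we compute
$$X=y_s+\alpha_{ist}-\lambda_{is},\qquad u_{ist}=\min\{D,[X]^+\}, \tag{2}$$
and subtract $u_{ist}$ from both $y_s$ and $D$. Jobs left at the end of a row are rejected. After the last row, we set
$$x_{s,t+1}=y_{s+1}+\sum_{i=1}^N\alpha_{i,s+1,t}\quad\text{for } s<S,\qquad x_{S,t+1}=c. \tag{3}$$
The total cost is $C=\sum_{i,s,t}h_{is}u_{ist}$. This description is equivalent to (2)-(4) and (7) in Erdelyi and Topaloglu (2008). The smooth problem is to minimize the expected daily cost $f(\lambda)=\mathbb E\{C\}/T$ over $\Lambda$. Dividing by $T$ does not change the set $\Theta$ of Kuhn-Tucker points.

We let $\bar c=c+NS\varepsilon$. A cell either leaves $y_s$ unchanged or leaves it at least as large as $-\alpha_{ist}$. Therefore, $y_s+\sum_i\alpha_{ist}\ge0$ at the end of each day, and the state stays in the box
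$$\mathcal X=\{x:0\le x_s\le c+(S-s)N\varepsilon\text{ for all } s\},$$
whose $\ell_1$ diameter is at most $S\bar c$. Moreover, at most $\bar c$ jobs are scheduled on each of the $T+S-1$ calendar days, so $-HS\bar c\le f\le0$ on $\Lambda$.

## 2 FOLLOWING THE SAMPLE PATH-BASED DERIVATIVES WITH TOKENS

We call a cell *closed* if $X<0$, *binding* if $0<X<D$ and *open* if $X>D$. Since $\alpha_{ist}$ is independent of the values of $y_s$ and $D$ that enter its cell, every cell has one of these types w.p.1. The three types respectively map $(y_s,D)$ to
$$(y_s,\,D),\qquad(\lambda_{is}-\alpha_{ist},\,D-X),\qquad(y_s-D,\,0). \tag{4}$$
The inequalities defining the types are strict, so w.p.1 the states and the cost are affine in a neighborhood of $(x_1,\alpha,\lambda)$. They are also Lipschitz in these variables, with a constant that does not depend on $d$. By dominated convergence, we can interchange derivatives and expectations. In particular, $g=\nabla_\lambda C/T$ satisfies $\mathbb E\{g\}=\nabla f(\lambda)$.

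Placing a *token* at $(i,s,t)$ means differentiating with respect to an addition to $y_s$ just before row $i$ of day $t$. We allow $i=N+1$, which means just after row $N$. Differentiating (3) and (4) gives the following rules for a token that is in column $s$.

**(T.1)** If its cell in row $j$ is closed or open, then the token stays in column $s$.

**(T.2)** If its cell in row $j$ is binding, then more jobs are scheduled there and fewer remain. This deficit passes unchanged through closed and binding cells. If $s'>s$ is the next open cell, then fewer jobs are scheduled at $s'$, so the token *moves* to column $s'$ and collects the cost $h_{js}-h_{js'}$. If there is no such cell, then the token collects $h_{js}$ and disappears.

**(T.3)** At the end of the day, the token is relabeled to column $s-1$, or disappears if $s=1$.

By (1), each collected cost lies in $[-H,0]$. Each move advances the calendar day of the token by at least one, so there are at most $M+S-2$ moves during $M$ consecutive days. Therefore,
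$$-H(M+S)\le\text{cost collected by a token during } M \text{ consecutive days}\le0. \tag{5}$$

We let $Y_{ist}$ be the total cost collected by a token placed at $(i,s,t)$. Raising the protection level in a single cell is the same as removing capacity from its column before the row and returning it after the row. Summing over the cells that use $\lambda_{is}$, we obtain
$$\frac{\partial C}{\partial\lambda_{is}}=\sum_{t=1}^T\,[Y_{i+1,s,t}-Y_{ist}]. \tag{6}$$
Similarly, $\partial x_\tau/\partial\lambda_{is}$ is a signed sum of unit vectors, one for each token in (6) that is placed before day $\tau$ and is still present on day $\tau$. One backward sweep computes all of the $Y_{ist}$, and hence $g$, in $O(NST)$ operations.

Finally, $\alpha_{Nst}$ affects (2) and (3) exactly as an addition to $y_s$ before row $N$ does. Thus, derivatives with respect to $\alpha_{Nst}$ are given by the token placed at $(N,s,t)$. We use this fact only for the last row, as it can fail for the others.

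## 3 A HORIZON-FREE RATE FOR THE SMOOTH PROBLEM

We use $\|\cdot\|$ for the Euclidean norm and $\Pi$ for the projection onto $\Lambda$. The following is the algorithm of Erdelyi and Topaloglu (2008), whose step size $\sigma^k$ equals $\eta_k/T$ in our notation.

**Algorithm 1**

**Step 1** Choose $\lambda^1\in\Lambda$ and set $k=1$.

**Step 2** Draw a fresh copy of $(d,\alpha)$ and let $g^k$ be the value of $g$ at $\lambda^k$.

**Step 3** Set $\lambda^{k+1}=\Pi(\lambda^k-\eta_kg^k)$, replace $k$ by $k+1$ and return to Step 2.

We let $a=S^3\bar c^{\,2}/\varepsilon^2$, fix any $\ell\ge\min\{T,60a\}$ and define
$$U=H(\ell+S),\quad \Delta=HS\bar c,\quad V=2NSU^2,\quad L=\frac{24N^2S^2U\ell}{\varepsilon},\quad W=\frac{6NS^2U\ell\,\bar c}{\varepsilon}. \tag{7}$$
With $\ell=60a$, none of these constants depends on $T$. We measure progress by the Kuhn-Tucker residual
$$\rho(\lambda)=2L\,\big\|\lambda-\Pi\big(\lambda-\nabla f(\lambda)/(2L)\big)\big\|. \tag{8}$$
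It vanishes exactly on $\Theta$ and equals $\|\nabla f(\lambda)\|$ when the projection is inactive. It is nondecreasing in $L$, so a large value of $L$ does not weaken the criterion.

**Proposition 1** *Let the job arrivals have any joint distribution, and let $\{\lambda^k\}$ be generated by Algorithm 1 with deterministic step sizes.*

*(a) If $\eta_k=\min\{1/(2L),\sqrt{\Delta/(LVK)}\}$ for $k=1,\dots,K$, then*
$$\frac1K\sum_{k=1}^K\mathbb E\{\rho(\lambda^k)^2\}\le18\left[\frac{L\Delta}{K}+\sqrt{\frac{LV\Delta}{K}}\right]. \tag{9}$$

*(b) If $d_1,\dots,d_T$ are independent, then (a) also holds with $V$ replaced throughout by $NSW^2/T$.*

*(c) If $\eta_k\ge0$, $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$, then the distance from $\lambda^k$ to $\Theta$ tends to zero w.p.1.*

**Proof** We use the following statements, which hold for all $\lambda,\kappa\in\Lambda$.

**(S.1)** We have $\mathbb E\{\|g\|^2\}\le V$.

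**(S.2)** We have $\|\nabla f(\lambda)-\nabla f(\kappa)\|\le L\|\lambda-\kappa\|$.

**(S.3)** If $d_1,\dots,d_T$ are independent, then $\mathbb E\{\|g-\nabla f(\lambda)\|^2\}\le NSW^2/T$.

Proposition 6 in Appendix B gives $\mathbb E\{Y_{ist}^2\}\le U^2$. Since token costs are nonpositive, each term in (6) has second moment at most $2U^2$. By convexity, the same bound holds for each coordinate of $g$, which proves (S.1). Propositions 7 and 8 in Appendices C and D prove (S.2) and (S.3).

The step directions are unbiased by Section 2 and bounded by (5) and (6), and the range of $f$ has length at most $\Delta$. All three parts now follow from Proposition 5 in Appendix A. $\square$

By (9), an iterate chosen uniformly from the first $K$ has mean squared residual at most $\delta^2$ whenever
$$K\ge\max\{36L\Delta/\delta^2,\ 1296\,LV\Delta/\delta^4\}.$$
With $\ell=60a$, this number is polynomial in $N$, $S$, $H$, $\bar c$, $1/\varepsilon$ and $1/\delta$, and it is the same for every planning horizon and every arrival distribution. The constants are conservative. When $T<60a$, the choice $\ell=T$ is better and gives a bound that is polynomial in $T$. Part (c) is the conclusion supplied by the general theory of Li and Milzarek (2022). We include it so that Proposition 1 contains the original convergence result.

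## 4 LONG RUN AVERAGE COST

Each iteration of Algorithm 1 still simulates $T$ days. With stationary arrivals, we can remove this dependence as well. We write $f_T$ and $\rho_T$ to show the horizon.

**Proposition 2** *Assume that $d_1,d_2,\dots$ is a strictly stationary sequence, and take $\ell=60a$. Then $f_T$ converges uniformly on $\Lambda$ to a continuously differentiable function $f_\infty$, and*
$$\|\nabla f_T(\lambda)-\nabla f_\infty(\lambda)\|\le\sqrt{NS}\,W/T\quad\text{for all }\lambda\in\Lambda. \tag{10}$$

**Proof** We fix $\lambda$, $i$ and $s$, let $A_T=T\,\partial f_T/\partial\lambda_{is}$ and consider (6) for the horizon $T+T'$.

The tokens placed by day $T$ contribute $A_T$ in expectation, plus the costs that they collect after day $T$. By Proposition 6, on average at most $2\ell$ of them are present on day $T+1$, and each has an expected remaining cost in $[-U,0]$.

For the tokens placed after day $T$, we condition on $d$ and apply Lemma 11(b) in Appendix E. Resetting $x_{T+1}$ to $x_1$ changes their expected contribution by at most $W-2U\ell$. After this reset, their expected contribution is $A_{T'}$ by stationarity. Therefore,
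$$|A_{T+T'}-A_T-A_{T'}|\le W.$$
The sequence $A_T+W$ is subadditive and the sequence $A_T-W$ is superadditive. By Fekete's lemma, $A_T/T$ converges and lies within $W/T$ of its limit.

Given $d$, the expected cost after day $T$ has derivatives in $[-U,0]$ with respect to $x_{T+1}$. Hence, $Tf_T$ is additive up to an error of $US\bar c$, and the same argument shows that $f_T$ converges uniformly. Uniform convergence of the functions and their continuous gradients gives the result. $\square$

To apply Proposition 2, we run Algorithm 1 with the horizon $T_0=\lceil4\sqrt{NS}\,W/\delta\rceil$ and the accuracy $\delta/2$. Since $\Pi$ is nonexpansive, (10) gives $|\rho_T-\rho_{T_0}|\le\delta/2$ for $T_0\le T\le\infty$. The same output therefore has expected residual at most $\delta$ for all of these horizons, including the long run average cost. As $\delta\to0$, the total number of simulated days is $O(\delta^{-5})$. If the daily arrivals are independent and identically distributed, then Proposition 1(b) reduces it to $O(\delta^{-4})$.

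## 5 A LOWER BOUND ON THE DERIVATIVES

Proposition 6 and (6) give $|\partial f/\partial\lambda_{is}|\le U$. For fixed $N$ and $S$ and for $\varepsilon\le c$, the smallest admissible $U$ has order $H\min\{T,c^2/\varepsilon^2\}$. This order cannot be improved.

**Proposition 3** *Assume that $T\ge3$ and $\varepsilon\le c/12$. There is an instance with $N=1$, $S=2$ and deterministic arrivals, together with a point $\lambda\in\Lambda$, at which*
$$\frac{\partial f}{\partial\lambda_{11}}\ge\frac H{84}\min\{T,c^2/\varepsilon^2\}.$$

**Proof** We take $h_{11}=-H$, $h_{12}=0$, $\lambda_{11}=\varepsilon$, $\lambda_{12}=0$ and $n=\min\{T-2,\lfloor c^2/(6\varepsilon^2)\rfloor\}$. The arrivals repeat the block $0,3c/2,c,\dots,c$ of length $n+2$. A token placed at $(2,1,t)$ disappears without cost, so (6) reduces to a sum of the nonnegative terms $-Y_{11t}$.

After the first day of a block, the capacity in column 1 lies in $[c,c+\varepsilon]$. After the second day, it lies in $[c/2-\varepsilon,c/2+2\varepsilon]\subset[5c/12,2c/3]$. On the remaining $n$ days, as long as $\varepsilon<x_{1t}<c$, the first cell is binding, the second cell is open and
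$$x_{1,t+1}=x_{1t}+\alpha_{11t}+\alpha_{12t}-\varepsilon.$$
These increments are independent, with mean zero and variance $\varepsilon^2/6$. By Kolmogorov's inequality, their first $n$ partial sums all have absolute value below $c/4$ with probability at least $1-16n\varepsilon^2/(6c^2)\ge1/2$.

On this event, the two cells keep their types for all $n$ days. Each token placed at $(1,1,t)$ during these days then collects $-H$ on every day from $t$ to the end of the block. Thus, a full block contributes at least $Hn(n+1)/4$ in expectation. There are at least $T/(2(n+2))$ full blocks, which gives $\partial f/\partial\lambda_{11}\ge Hn/12$. Finally, $n\ge\min\{T,c^2/\varepsilon^2\}/7$. $\square$

In particular, no bound on the derivatives can be independent of both $T$ and $\varepsilon$. We do not claim that $L$ or the resulting iteration count is optimal.

## 6 AN ALGORITHM FOR INDIVISIBLE JOBS

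The guarantees above concern the smooth problem and say nothing about rounded protection levels. When the arrivals are Poisson, their own randomness can replace the perturbations, and we can work directly with indivisible jobs.

In this section, $c$ and the entries of $x_1$ are integers and $\alpha=0$. Conditional on rates $\mu_{it}$, the arrivals $d_{it}$ are independent Poisson random variables with these means. The rates may be random and arbitrarily dependent, but they satisfy $\sum_i\mu_{it}\le\mu$ for all $t$, for a constant $\mu\ge1$.

We draw an integer protection level independently in each cell. The level in cell $(i,s,t)$ is at least $r$ with probability $\theta_{isr}$, where $\theta$ lies in
$$\Gamma=\{\theta:1\ge\theta_{is1}\ge\dots\ge\theta_{isc}\ge0\text{ for all } i,s\}.$$
The vertices of $\Gamma$ are the ordinary integer protection level policies. We let $\varphi(\theta)=\mathbb E\{C\}/T$, which is the exact expected daily net cost of the randomized policy.

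We let $C^r_{ist}$ be the cost on the same sample path when the level in cell $(i,s,t)$ is overwritten by $r$, and define
$$g_{isr}=\frac1T\sum_{t=1}^T\,[C^r_{ist}-C^{r-1}_{ist}]. \tag{11}$$
A function $\psi$ of the level in this cell has mean $\psi(0)+\sum_r\theta_{isr}[\psi(r)-\psi(r-1)]$. Hence, $\mathbb E\{C\}$ is affine in the probabilities of each cell separately, and the chain rule gives $\mathbb E\{g\}=\nabla\varphi(\theta)$. This is a policy gradient formula in the sense of Sutton et al. (2000). **Algorithm 2** is Algorithm 1 with $\Gamma$ in place of $\Lambda$ and with the step direction (11).

**Proposition 4** *Under the assumptions of this section, fix $\ell\ge\min\{T,60S^4c^2\mu\}$ and let*
$$U=H(\ell+S),\qquad\Delta=HSc,\qquad V=2NScU^2,\qquad L=6NScU\ell.$$
*With these constants, parts (a) and (c) of Proposition 1 hold for Algorithm 2, where $\rho$ and $\Theta$ refer to minimizing $\varphi$ over $\Gamma$.*

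The proof is in Appendix F. Each iteration uses $O(NScT)$ simulations, so the number of iterations is horizon-free, but the work per iteration is not.

The formula for the mean of $\psi$ also interprets the Kuhn-Tucker conditions. They hold exactly when, for each $(i,s)$, every level used with positive probability minimizes $\sum_t\mathbb E\{C^r_{ist}\}$ over all $r\in\{0,\dots,c\}$. Thus, the levels in use are compared with all other levels, and not only with their neighbors.

## 7 CONCLUSIONS

We showed that the algorithm of Erdelyi and Topaloglu (2008) reaches a small Kuhn-Tucker residual for the smooth daily cost within an iteration bound that does not depend on the planning horizon or on the arrival distribution. The reason is that random perturbations limit the lifetime of a marginal unit of capacity. The same mechanism handles the long run average cost under stationary arrivals, and randomized integer protection levels under Poisson arrivals with bounded rates.

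Two questions remain. One is the best dependence of the iteration bound on $N$, $S$ and $\varepsilon$. The other is to find conditions under which the Kuhn-Tucker points are close to globally optimal.

## A TECHNICAL APPENDIX: PROJECTED STOCHASTIC GRADIENT DESCENT

The next proposition is a version of the results of Davis and Drusvyatskiy (2019) and Li and Milzarek (2022). We give a proof, based on the Moreau envelope argument of the first paper, to fix the constants.

**Proposition 5** *Let $f$ have an $L$-Lipschitz gradient and a range of length at most $\Delta$ on a compact convex set with projection $\Pi$. Let $\lambda^{k+1}=\Pi(\lambda^k-\eta_kg^k)$, where the $g^k$ are uniformly bounded and, conditional on the past, have mean $\nabla f(\lambda^k)$ and total variance at most $V$. Then the conclusions of Proposition 1(a) and (c) hold.*

**Proof** We let $F(\lambda)$ be the minimum of $f(\kappa)+L\|\kappa-\lambda\|^2$ over feasible $\kappa$, and $\hat\lambda$ be the minimizer. Its optimality condition gives
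$$\hat\lambda=\Pi\big(\hat\lambda-\eta\nabla f(\hat\lambda)+2L\eta(\lambda-\hat\lambda)\big)\quad\text{for all }\eta\ge0. \tag{12}$$
Taking $\eta=1/(2L)$ shows that the projected point in (8) is within $\|\lambda-\hat\lambda\|/2$ of $\hat\lambda$. Hence, $\rho(\lambda)\le3L\|\lambda-\hat\lambda\|$.

We use $\mathbb E_k$ for expectation conditional on the past. If $\eta_k\le1/(2L)$, then (12) and the nonexpansiveness of $\Pi$ give
$$\begin{aligned}\mathbb E_k\|\lambda^{k+1}-\hat\lambda^k\|^2&\le\big\|(1-2L\eta_k)(\lambda^k-\hat\lambda^k)-\eta_k[\nabla f(\lambda^k)-\nabla f(\hat\lambda^k)]\big\|^2+\eta_k^2V\\&\le(1-L\eta_k)\|\lambda^k-\hat\lambda^k\|^2+\eta_k^2V.\end{aligned}$$
Since $F(\lambda^{k+1})\le f(\hat\lambda^k)+L\|\lambda^{k+1}-\hat\lambda^k\|^2$, we obtain
$$\mathbb E_k\{F(\lambda^{k+1})\}\le F(\lambda^k)-\eta_k\rho(\lambda^k)^2/9+LV\eta_k^2. \tag{13}$$
The range of $F$ has length at most $\Delta$. For a constant step size $\eta$, summing (13) bounds the left side of (9) by $9[\Delta/(K\eta)+LV\eta]$. The stated choice of $\eta$ yields (9).

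For (c), we write $\rho_k=\rho(\lambda^k)$. Inequality (13) holds for all large $k$, so $\sum_k\eta_k\rho_k^2<\infty$ w.p.1. Since $\rho$ is Lipschitz and $g^k$ is bounded, we have $|\rho_{k+1}-\rho_k|\le J\eta_k$ for a constant $J$. Therefore,
$$|\rho_{k+1}^3-\rho_k^3|\le6J\eta_k(\rho_k^2+J^2\eta_k^2),$$
which is summable. Thus, $\rho_k$ converges, and its limit is zero because $\sum_k\eta_k=\infty$. Compactness and the continuity of $\rho$ complete the proof. $\square$

## B TECHNICAL APPENDIX: LIFETIME OF A TOKEN

We let $m_0=\lceil16a\rceil$, $p_0=1$ and $p_j=2^{-\lfloor(j-1)/m_0\rfloor}$ for $j\ge1$. Since $a\ge1$, we have $m_0\le17a$ and $1+m_0/(1-2^{-1/2})\le60a$. Therefore,
$$\sum_{j=0}^{T-1}p_j\le\sum_{j=0}^{T-1}\sqrt{p_j}\le\ell. \tag{14}$$

**Proposition 6** *Fix $d$. Consider a token that is present on day $t$ in a run with states in $\mathcal X$. The run may use any protection levels in $\Lambda$ through day $t$, and it uses a fixed $\lambda\in\Lambda$ afterwards. Let $M$ be the number of days among $t,\dots,T$ on which the token is present, and let $Y$ be the cost that it collects on these days. Conditional on the perturbations through day $t$, we have*
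$$\mathbb P\{M>j\}\le p_j,\qquad\mathbb E\{M\}\le\ell,\qquad\mathbb E\{Y^2\}\le U^2,\qquad-U\le\mathbb E\{Y\}\le0.$$

**Proof** We start a run on a day $t'$ from any state in $\mathcal X$, with a token in any column. For $m\ge1$ with $t'+m\le T$, we let $E$ be the event that the token is present on day $t'+m$. We first show that
$$\mathbb P\{E\}\le2\sqrt{a/m}. \tag{15}$$

We let $\Phi=\sum_sx_{s,t'+m}$, which lies in $[0,S\bar c]$. Below, $\tau$ ranges over $t',\dots,t'+m-1$. By Section 2, $\partial\Phi/\partial\alpha_{Ns\tau}$ is the indicator that a token placed at $(N,s,\tau)$ is present on day $t'+m$. In particular, all of these derivatives are nonnegative.

We let $s_\tau$ be the column of our token just before row $N$ of day $\tau$, with $s_\tau=1$ if it has disappeared. On $E$, a token placed at $(N,s_\tau,\tau)$ follows our token, so the corresponding derivative equals one. With $w(z)=z(\varepsilon-z)/2$ and $Q=\sum_\tau w(\alpha_{N,s_\tau,\tau})$, we thus have, w.p.1,
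$$\mathbf 1(E)\,Q\le\sum_{\tau,s}w(\alpha_{Ns\tau})\frac{\partial\Phi}{\partial\alpha_{Ns\tau}}. \tag{16}$$

The function $\Phi$ is Lipschitz in each perturbation, and we have $w(0)=w(\varepsilon)=0$ and $w'(z)=\varepsilon/2-z$. Integrating by parts in each variable, the right side of (16) has expectation
$$\mathbb E\Big\{\Phi\sum_{\tau,s}(\alpha_{Ns\tau}-\varepsilon/2)\Big\}\le\frac{S\bar c}{2}\,\varepsilon\sqrt{\frac{mS}{12}}.$$
Here, we use the Cauchy-Schwarz inequality and the fact that $\Phi$ has standard deviation at most $S\bar c/2$.

The column $s_\tau$ is determined before the perturbations in row $N$ of day $\tau$ are drawn. Hence, the $m$ terms of $Q$ are independent and identically distributed, with mean $\varepsilon^2/12$ and variance $\varepsilon^4/720$. An indicator has standard deviation at most $1/2$, so
$$\mathbb E\{\mathbf 1(E)\,Q\}\ge\mathbb P\{E\}\frac{m\varepsilon^2}{12}-\frac{\varepsilon^2}{2}\sqrt{\frac m{720}}.$$
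Combining the two estimates gives $\mathbb P\{E\}\le(\sqrt{3a}+1/\sqrt{20})/\sqrt m$, which implies (15) because $a\ge1$.

By (15), a token survives a block of $m_0$ days with probability at most $1/2$, whatever the state at the start of the block. Applying this to successive blocks starting on day $t+1$ gives $\mathbb P\{M>j\}\le p_j$. Since $M=\sum_{j=0}^{T-1}\mathbf 1(M>j)$, Minkowski's inequality and (14) give $\mathbb E\{M^2\}\le\ell^2$. The remaining claims follow from (5). $\square$

## C TECHNICAL APPENDIX: PROPOSITION 7

We let $\gamma=2NS/\varepsilon$ and write $x_t^\lambda$ for the state under protection levels $\lambda$. For fixed $d$, we let $v_{ist}(x,\lambda)$ be the expected value of $Y_{ist}$ in a run that starts on day $t$ from $x\in\mathcal X$.

**Proposition 7** *We have $\|\nabla f(\lambda)-\nabla f(\kappa)\|\le L\|\lambda-\kappa\|$ for all $\lambda,\kappa\in\Lambda$.*

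**Proof** We condition on $d$. Lemmas 10 and 11(a) in Appendix E give
$$\mathbb E|v_{ist}(x_t^\lambda,\lambda)-v_{ist}(x_t^\kappa,\kappa)|\le4\gamma U\ell\|\lambda-\kappa\|_1+\gamma U\,\mathbb E\|x_t^\lambda-x_t^\kappa\|_1\le6\gamma U\ell\|\lambda-\kappa\|_1.$$
We apply this to both tokens in each term of (6), and average over $t$ and $d$. Each coordinate of $\nabla f(\lambda)-\nabla f(\kappa)$ then has absolute value at most $12\gamma U\ell\|\lambda-\kappa\|_1$. Passing to Euclidean norms in dimension $NS$ gives the constant $12NS\gamma U\ell=L$. $\square$

## D TECHNICAL APPENDIX: PROPOSITION 8

**Proposition 8** *If $d_1,\dots,d_T$ are independent, then $\mathbb E\{\|g-\nabla f(\lambda)\|^2\}\le NSW^2/T$ for all $\lambda\in\Lambda$.*

**Proof** We fix $i$ and $s$, let $Z$ be the sum in (6) and let $\mathcal F_\tau$ be generated by the arrivals and perturbations through day $\tau$. To bound $\xi_\tau=\mathbb E\{Z\mid\mathcal F_\tau\}-\mathbb E\{Z\mid\mathcal F_{\tau-1}\}$, we split $Z$ into three parts.

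First, the costs collected before day $\tau$ are $\mathcal F_{\tau-1}$-measurable and contribute nothing to $\xi_\tau$.

Second, we consider the $n_\tau$ tokens that are placed by day $\tau$ and are present on that day. This set of tokens is determined by $\mathcal F_{\tau-1}$. By Proposition 6, both conditional expectations of the remaining cost of such a token lie in $[-U,0]$. These tokens therefore contribute at most $Un_\tau$ to $|\xi_\tau|$. Two tokens are placed each day, so Minkowski's inequality and (14) give $\mathbb E\{n_\tau^2\}\le(2\ell)^2$.

Third, we consider the tokens placed after day $\tau$. By independence, their expected contribution given $\mathcal F_\tau$ is a deterministic function of $x_{\tau+1}$. By Lemma 11(b), averaged over the future arrivals, this function has a range of length at most $W-2U\ell$.

Thus, $|\xi_\tau|\le Un_\tau+W-2U\ell$, which gives $\mathbb E\{\xi_\tau^2\}\le W^2$. Martingale differences are orthogonal, so $Z$ has variance at most $TW^2$. Dividing by $T^2$ and summing over $i$ and $s$ gives the result. $\square$

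## E TECHNICAL APPENDIX: LEMMAS 9, 10 AND 11

Throughout this appendix, $d$ is fixed, $x,x'\in\mathcal X$ and $\lambda,\kappa\in\Lambda$.

**Lemma 9** *Run one day from $(x,\lambda)$ and from $(x',\kappa)$ with the same perturbations, and let $e=\|x-x'\|_1+2\|\lambda-\kappa\|_1$. The two vectors $(y,D)$ stay within $\ell_1$ distance $e$, and so do the next states. Any given cell has different types in the two runs with probability at most $2e/\varepsilon$.*

**Proof** The map applied by a cell is continuous and piecewise affine on the convex set $\{D\ge0\}$, with the pieces in (4). Each piece is $\ell_1$ nonexpansive in $(y_s,D)$ and is 2-Lipschitz in the protection level. Starting a new row and applying (3) do not increase distances. This proves the first claim. Since each protection level is used once in a day, it also shows that, just before cell $(i,s,t)$,
$$\|y-y'\|_1+|D-D'|+2|\lambda_{is}-\kappa_{is}|\le e.$$
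The type of this cell depends on the position of $\alpha_{ist}$ relative to the thresholds $\lambda_{is}-y_s$ and $\lambda_{is}-y_s+D$. The thresholds are determined by earlier perturbations, and each differs by at most $e$ between the runs. Hence, the types can differ only when $\alpha_{ist}$ falls in a set of length at most $2e$. $\square$

**Lemma 10** *For all $1\le i\le N+1$ and all $s$ and $t$, we have*
$$|v_{ist}(x,\lambda)-v_{ist}(x',\lambda)|\le\gamma U\|x-x'\|_1, \tag{17}$$
$$|v_{ist}(x,\lambda)-v_{ist}(x,\kappa)|\le4\gamma U\ell\|\lambda-\kappa\|_1. \tag{18}$$

**Proof** We let $B(x,\lambda,\kappa)$ be the expected cost of the token conditional on the perturbations of day $t$, when we start from $x$, use $\lambda$ on day $t$ and use $\kappa$ afterwards. It equals the cost collected on day $t$, plus $v_{1,s',t+1}(x_{t+1},\kappa)$ if $t<T$ and the token starts the next day in column $s'$. Thus, $B$ depends on day $t$ only through the cell types and $x_{t+1}$. Proposition 6 gives $B\in[-U,0]$, and we have $v_{ist}(x,\lambda)=\mathbb E\{B(x,\lambda,\lambda)\}$.

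To prove (17), we let $e=\|x-x'\|_1$ and use common perturbations in the first $N-1$ rows. By Lemma 9, some type in these rows differs with probability at most $2(N-1)Se/\varepsilon$, and $\|y-y'\|_1\le e$ before row $N$.

Conditional on these rows, the vectors $(y_s+\alpha_{Nst})_s$ and $(y'_s+\alpha'_{Nst})_s$ are uniform on two cubes of side $\varepsilon$. Their total variation distance is at most $e/\varepsilon$, so we can couple them to be equal except with this probability. When they are equal, the types in row $N$ and the next states agree. Therefore, $B(x,\lambda,\lambda)$ and $B(x',\lambda,\lambda)$ differ with probability at most $\gamma e$, which proves (17).

To prove (18), we let $\beta=\|\lambda-\kappa\|_1$ and use common perturbations throughout day $t$. By Lemma 9, some type differs with probability at most $2\gamma\beta$, and the next states are within $2\beta$. If all types agree, then the token collects the same cost and ends the day in the same position. Applying (17) to day $t+1$, we obtain
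$$\mathbb E|B(x,\lambda,\kappa)-B(x,\kappa,\kappa)|\le2\gamma\beta U+2\beta\gamma U=4\gamma U\beta. \tag{19}$$
The other difference, $B(x,\lambda,\lambda)-B(x,\lambda,\kappa)$, is zero unless the token is present on day $t+1\le T$. In that case, it equals $v_{1,s',t+1}(x_{t+1},\lambda)-v_{1,s',t+1}(x_{t+1},\kappa)$, to which we apply the same decomposition. Continuing along the run that uses $\lambda$, we incur the bound in (19) once for each day on which the token is present. The expected number of such days is at most $\ell$ by Proposition 6, and (18) follows. $\square$

**Lemma 11** *(a) With common perturbations, $\mathbb E\|x_t^\lambda-x_t^\kappa\|_1\le2\ell\|\lambda-\kappa\|_1$.*

*(b) Fix $i$, $s$ and $\lambda$, and let $G_t(x)$ be the expected value of $\sum_{\tau=t}^T[Y_{i+1,s,\tau}-Y_{is\tau}]$ in a run that starts on day $t$ from $x$. Then $|G_t(x)-G_t(x')|\le W-2U\ell$.*

**Proof** By Section 2, Proposition 6 and (14), we have $\mathbb E\|\partial x_t/\partial\lambda_{is}\|_1\le2\sum_{\tau<t}p_{t-\tau}\le2\ell$ at every point of $\Lambda$. The state is Lipschitz in the protection levels. Integrating along the segment from $\lambda$ to $\kappa$ and using Fubini's theorem gives (a).

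For (b), the derivative of $x_\tau$ with respect to a coordinate of $x_t$ is given by one token, so its expected $\ell_1$ norm is at most $p_{\tau-t}$. Integrating along the segment from $x$ to $x'$ shows that the two runs satisfy $\mathbb E\|x_\tau-x'_\tau\|_1\le p_{\tau-t}S\bar c$. By (17) and (14),
$$|G_t(x)-G_t(x')|\le2\gamma U\ell S\bar c=2W/3.$$
Since $\bar c\ge\varepsilon$, we have $2U\ell\le W/3$, which gives (b). $\square$

## F TECHNICAL APPENDIX: PROOF OF PROPOSITION 4

As in Section 1, the range of $\varphi$ has length at most $HSc$, and $g$ is bounded. By Proposition 5, it suffices to prove the analogues of (S.1) and (S.2). We condition on the rates, since the bounds below are preserved by averaging over them.

*Unit tokens.* A token now records the difference between a base run and a run with one extra unit of capacity, under the same arrivals and levels. We call a cell of the base run binding if $0\le X<D$, open if $X\ge D$ and closed otherwise. By integrality, an extra unit of capacity changes the decision exactly at a binding cell. Similarly, when $D\ge1$, having one job fewer changes the decision exactly at an open cell. Therefore, (T.1)-(T.3) and (5) hold exactly for unit tokens.

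Using level $r$ in cell $(i,s,t)$ with an extra unit added before row $i$ gives the same decisions as using level $r-1$ with the unit added after row $i$. Hence,
$$C^r_{ist}-C^{r-1}_{ist}=Y'-Y, \tag{20}$$
where $Y$ is the cost of a token placed at $(i,s,t)$ in the run with level $r$, and $Y'$ is the cost of a token placed at $(i+1,s,t)$ in the run with level $r-1$. The later states of these two runs differ by the difference of the same two tokens.

*Lifetime.* We fix the levels in all cells and the state at the start of a day $t'$. We define $E$ and $\Phi$ as in Appendix B, with $m\ge2S$, and view $\Phi\in[0,Sc]$ as a function of the arrivals on days $t',\dots,t'+m-1$. We let $d-e_{i\tau}$ denote the arrivals with one job removed from row $i$ of day $\tau$. If $d_{i\tau}\ge1$, then this removal leaves a token at the first open cell of the row, or has no later effect if there is no open cell. Thus, $\Phi(d-e_{i\tau})-\Phi(d)\ge0$.

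Suppose that our token moves in this row. Its cell is binding, so $d_{i\tau}\ge1$ and no earlier cell of the row is open. The token therefore lands at the first open cell, where it coincides with the token created by removing a job. On $E$, it follows that $\Phi(d-e_{i\tau})-\Phi(d)=1$.

On $E$, the calendar day of the token advances by at least $m-S+1$. Each move advances it by less than $S$, and there is at most one move in a row. Hence, at least $m/(2S)$ rows contain a move. The Poisson identity $\mathbb E\{d_{i\tau}\Phi(d-e_{i\tau})\}=\mu_{i\tau}\mathbb E\{\Phi(d)\}$ and the Cauchy-Schwarz inequality now give
$$\frac m{2S}\mathbb P\{E\}\le\sum_{i,\tau}\mathbb E\{d_{i\tau}[\Phi(d-e_{i\tau})-\Phi(d)]\}=\mathbb E\Big\{\Phi\sum_{i,\tau}(\mu_{i\tau}-d_{i\tau})\Big\}\le\frac{Sc}2\sqrt{m\mu}.$$
Thus, (15) holds for $m\ge2S$ with $a=S^4c^2\mu$. For this value of $a$, we have $a\ge1$ and $m_0\ge2S$, so (14) and the conclusions of Proposition 6 hold. The conditioning is now on the arrivals and levels through day $t$. By (20), each of the $NSc$ coordinates of $g$ has second moment at most $2U^2$, which gives $\mathbb E\{\|g\|^2\}\le V$.

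*Lipschitz bound.* We take $\theta,\theta'\in\Gamma$ and let $\beta=\|\theta-\theta'\|_1$. We generate the levels under both policies from common independent uniform variables $\zeta_{ist}$ on $[0,1]$, so that the level under $\theta$ is $\sum_r\mathbf 1(\zeta_{ist}\le\theta_{isr})$. On any day, the expected $\ell_1$ distance between the two arrays of levels is at most $\beta$. In particular, they differ with probability at most $\beta$.

We let $v(x,\theta)\in[-U,0]$ be the expected cost of either token in (20) given $x_t=x$, and repeat the proof of (18). The two conditional costs compared in (19) lie in $[-U,0]$ and are equal unless the levels differ on that day. The bound in (19) therefore becomes $U\beta$, and we obtain
$$|v(x,\theta)-v(x,\theta')|\le U\ell\beta. \tag{21}$$

To compare the states, we switch from $\theta$ to $\theta'$ one day at a time, and within each day we change the levels one unit at a time. The expected number of unit changes on a day $\tau<t$ is at most $\beta$. Each change alters $x_t$ by the difference of two tokens. Conditional on the history through day $\tau$, each of these tokens is present on day $t$ with probability at most $p_{t-\tau}$. Since the states are integer vectors, (14) gives
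$$\mathbb P\{x_t^\theta\ne x_t^{\theta'}\}\le\mathbb E\|x_t^\theta-x_t^{\theta'}\|_1\le2\ell\beta. \tag{22}$$

By (21) and (22), the expected cost of each token in (20) changes by at most $3U\ell\beta$. Each coordinate of $\nabla\varphi$ thus changes by at most $6U\ell\beta$. Passing to Euclidean norms in dimension $NSc$ gives the Lipschitz constant $L=6NScU\ell$. $\square$
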